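\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact Error Bounds at Noncritical Multipliers\\ in Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Zhang showed that a noncritical multiplier of a nonlinear semidefinite program yields a Lipschitzian error bound for the $x$-part of the Karush--Kuhn--Tucker (KKT) system, under a closedness and an orthogonality assumption. Adding strict complementarity, they also bounded the multiplier. We first give a condition that is necessary and sufficient for the bound for the $x$-part, with no constraint qualification and no calmness of the multiplier mapping. Under a Slater condition on the critical cone, it is the criticality system with one additional quadratic term. We then prove that a bound with H\"older exponent above $1/2$ in the constraint perturbation holds exactly when the multiplier is noncritical in a slightly stronger sense. The exponents $2^d/(2^{d+1}-1)$ for $x$ and $1/(2^{d+1}-1)$ for the multiplier are then valid, where $d$ is the singularity degree of the multiplier system, and they are sharp for every $d$. Finally, when a topological index is nonzero, as it is under second-order sufficiency, we determine both exponents for each individual problem from its multiplier system.
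\end{abstract}

\section{Introduction}
We are concerned with the semidefinite programming (SDP) problem
\begin{equation}\label{sdp}
\min\ f(x)\quad{\rm s.t.}\quad G(x)\in S^p_+,
\end{equation}
where $f:\R^n\to\R$ and $G:\R^n\to S^p$ are of class $C^2$. With $L(x,y)=f(x)+\ip{y}{G(x)}$, its canonically perturbed KKT system is
\begin{equation}\label{kkt}
\nabla_xL(x,y)=p_1,\qquad y\in N(G(x)+p_2;S^p_+).
\end{equation}
Fix a solution $(\bar x,\bar y)$ for $(p_1,p_2)=(0,0)$, and let $\Lambda(\bar x)$ be the set of multipliers at $\bar x$. An estimate is said to \emph{hold} if, for some $\kappa>0$, it is satisfied by all solutions $(x,y,p_1,p_2)$ of \eqref{kkt} near $(\bar x,\bar y,0,0)$. The local error bound consists of the two estimates
\begin{align}
\|x-\bar x\|&\le\kappa(\|p_1\|+\|p_2\|),\label{ex}\\
\dist(y,\Lambda(\bar x))&\le\kappa(\|p_1\|+\|p_2\|).\label{ey}
\end{align}

In nonlinear programming this pair is equivalent to noncriticality of $\bar y$; see Izmailov and Solodov \cite[Chapter 1]{IS}. For SDP the equivalence fails. In an example of Bonnans and Shapiro \cite[Example 4.54]{BS}, the solution of a strongly convex problem moves like $\|p_2\|^{2/3}$. Building on Cui, Sun and Toh \cite{CST}, Zhang and Zhang \cite[Theorem 3.3]{ZZ} derived \eqref{ex} from noncriticality, the closedness of a linear image of a cone, and an orthogonality condition. They obtained \eqref{ey} when, in addition, a strictly complementary multiplier exists.

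Liu and Pan \cite{LP} extended these results to $C^2$-cone reducible sets. They singled out \eqref{ex} under the name pseudo-isolated calmness and gave sufficient conditions for it. Mordukhovich and Sarabi \cite[Theorem 5.6]{MS} obtained \eqref{ex}--\eqref{ey} from noncriticality, a closedness condition and calmness of the multiplier mapping. Recently Zheng and Ding \cite[Theorem 5.4]{ZD} proved that \eqref{ex}--\eqref{ey}, noncriticality and quadratic growth are equivalent at local minimizers satisfying a joint error bound for the constraints and the complementarity condition. On the H\"older side, the classical exponent for minimizers under quadratic growth and Robinson's condition is $1/2$ \cite[Section 4.4]{BS}.

The pair \eqref{ex}--\eqref{ey} forces the multiplier mapping to be calm, whereas \eqref{ex} alone does not. Which condition is equivalent to \eqref{ex}? And which estimates replace \eqref{ex} and \eqref{ey} when calmness fails? Theorem \ref{main} answers the first question for every problem \eqref{sdp}. Theorem \ref{holder} answers the second with sharp exponents, and needs neither second-order sufficiency nor local minimality. Theorem \ref{exact} shows that, at multipliers of nonzero index, each of the primal and dual exponents determines the other.

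Section 2 reduces the KKT system to the kernel of $G(\bar x)$. Section 3 characterizes \eqref{ex} and gives an example in which it holds although the theorems of \cite{MS,ZZ,ZD} do not apply. Section 4 treats H\"older bounds, and Section 5 contains closing remarks.

\section{Preliminaries}
Matrix spaces carry the trace inner product and the Frobenius norm. For a closed convex cone $K$, we write $\Pi_K$ for the projection and $K^+=\{v:\ip vu\ge0\ \forall u\in K\}$ for the dual cone. Recall that $0\preceq W\perp Z\succeq0$ implies $WZ=0$. After a translation, we assume that $\bar x=0$.

Put $\bar G=G(0)$. Let $[P_\alpha\ P_\beta\ P_\gamma]$ be an orthogonal matrix of eigenvectors of $\bar G+\bar y$, partitioned according to positive, zero and negative eigenvalues. Let $Q=[P_\beta\ P_\gamma]\in\R^{p\times m}$. Matrices in $S^m$ are partitioned by $\beta$ and $\gamma$, and empty blocks are omitted. Define $A:\R^n\to S^m$, $\bar W\in S^m_+$ and $H\in S^n$ by
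\[
A\xi=Q^T(G'(0)\xi)Q,\qquad \bar W=-Q^T\bar yQ=\Diag(0,D),\quad D\succ0,
\]
\[
\ip\xi{H\xi}=\ip\xi{\nabla^2_{xx}L(0,\bar y)\xi}-2\ip{\bar y}{(G'(0)\xi)\bar G^\dagger(G'(0)\xi)},
\]
where $\dagger$ denotes the Moore--Penrose inverse. The tangent cone to $S^m_+$ at $\bar W$, its lineality space and the critical cone of \eqref{sdp} are
\[
\cT=\{E:E_{\beta\beta}\succeq0\},\qquad \cT_0=\{E:E_{\beta\beta}=0\},\qquad
C=\{\xi:A\xi\succeq0,\ \ip{A\xi}{\bar W}=0\}.
\]
For $\xi\in C$, only the $\beta\beta$ block of $A\xi$ can be nonzero. Since $C=(A^*\cT)^+$, we have
\begin{equation}\label{dual}
C^+=\operatorname{cl}(A^*\cT).
\end{equation}
Finally, $\Lambda(\bar x)=-Q\cW Q^T$, where
\[
\cW=\{W\in S^m_+:r(W)=0\},\qquad r(W)=\|A^*(W-\bar W)\|.
\]

We use the standard Schur complement reduction; compare \cite[Section 2]{ZD}. For $X$ near $\bar G$ put
\[
V(X)=Q-P_\alpha(P_\alpha^TXP_\alpha)^{-1}P_\alpha^TXQ,\qquad q(X)=V(X)^TXV(X).
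\]
Let $g=q\circ G$ and $F(x,W)=\nabla f(x)-g'(x)^*W$. The reduced KKT system is
\begin{equation}\label{red}
F(x,W)=a,\qquad 0\preceq W\perp g(x)+b\succeq0.
\end{equation}
Because $q(\bar G+X)=Q^T(X-X\bar G^\dagger X)Q+O(\|X\|^3)$, the Hessian of $f-\ip{\bar W}{g}$ at $0$ is $H$. Hence, as $(x,W)\to(0,\bar W)$,
\begin{equation}\label{exp}
g(x)=Ax+O(\|x\|^2),\qquad F(x,W)=Hx-A^*(W-\bar W)+o(\|x\|).
\end{equation}
In particular, there is $c_0>0$ such that solutions of \eqref{red} with $(x,W)$ near $(0,\bar W)$ satisfy
\begin{equation}\label{res}
r(W)\le c_0\|x\|+\|a\|.
\end{equation}

\begin{lemma}\label{reduce}
The following assertions are valid near the reference solutions.
\begin{description}
\item[(a)] Each solution $(x,y,p_1,p_2)$ of \eqref{kkt} gives a solution $(x,W,a,b)$ of \eqref{red} with $\|a-p_1\|+\|b\|=O(\|p_2\|)$.
\item[(b)] Each solution $(x,W,a,b)$ of \eqref{red} gives a solution $(x,y,p_1,p_2)$ of \eqref{kkt} with $p_1=a$ and $\|p_2\|=\|b\|$.
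\end{description}
In both cases $W=-Q^TyQ$ and $\|y+QWQ^T\|=O(\|x\|+\|p_2\|)$. Consequently,
\[
\dist(W,\cW)\le\dist(y,\Lambda(\bar x))\le\dist(W,\cW)+O(\|x\|+\|p_2\|).
\]
\end{lemma}
\begin{proof}
We have $P_\alpha^TXV(X)=0$ and $Q^TV(X)=I$. So congruence by the nonsingular matrix $[P_\alpha\ V(X)]$ turns $X$ into $\Diag(P_\alpha^TXP_\alpha,q(X))$, whose first block is positive definite. Therefore
\[
y\in N(X;S^p_+)\iff y=-V(X)WV(X)^T\ \text{ with }\ 0\preceq W\perp q(X)\succeq0,
\]
and then $W=-Q^TyQ$. Moreover $q'(X)E=V(X)^TEV(X)$, so that
\[
F(x,W)=\nabla_xL\big(x,-V(G(x))WV(G(x))^T\big).
\]
For (a), take $X=G(x)+p_2$, $b=q(X)-g(x)$ and $a=F(x,W)$. For (b), take $p_2=QbQ^T$, and note that $X=G(x)+p_2$ satisfies $V(X)=V(G(x))$ and $q(X)=g(x)+b$. The estimates follow because $V$, $q$ and $G$ are locally Lipschitz and $V(\bar G)=Q$.
\end{proof}

For $\theta\in(0,1]$ we shall study the estimate
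\begin{equation}\tag{P$_\theta$}
\|x-\bar x\|\le\kappa(\|p_1\|+\|p_2\|^\theta),
\end{equation}
so that (P$_1$) is \eqref{ex}. By Lemma \ref{reduce}, (P$_\theta$) fails if and only if \eqref{red} has solutions with
\begin{equation}\label{bad}
(x_k,W_k)\to(0,\bar W),\qquad x_k\ne0,\qquad \|a_k\|+\|b_k\|^\theta=o(\|x_k\|).
\end{equation}

\begin{lemma}\label{limit}
Let solutions of \eqref{red} satisfy \eqref{bad} with $\theta=1$. Put $t_k=\|x_k\|$ and suppose that $x_k/t_k\to\xi$. Then $\xi\in C$ and $A^*(W_k-\bar W)/t_k\to H\xi\in C^+$.
\end{lemma}
\begin{proof}
The matrices $(g(x_k)+b_k)/t_k$ are positive semidefinite, are orthogonal to $W_k$ and tend to $A\xi$. Hence $\xi\in C$. The rest follows from \eqref{exp}, \eqref{dual} and $W_k-\bar W\in\cT$.
\end{proof}

\begin{definition}
The multiplier system \emph{has exponent} $\nu\in(0,1]$ at $\bar y$ if there is $\kappa>0$ such that $\dist(W,\cW)\le\kappa\,r(W)^\nu$ for all $W\succeq0$ near $\bar W$.
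\end{definition}

The calmness assumptions of \cite{LP,MS} require exponent $1$. Let $d\le m$ be the \emph{singularity degree} of the system $A^*W=A^*\bar W$, $W\succeq0$. This is the least number of facial reduction steps that lead to a face of $S^m_+$ whose relative interior meets $\cW$. Thus $d=0$ exactly when a strictly complementary multiplier exists. Sturm's error bound for linear matrix inequalities gives the following fact.

\begin{lemma}[{\cite{St}; see also \cite[Theorem 4.5.1]{DW}}]\label{sturm}
The multiplier system has exponent $2^{-d}$ at $\bar y$.
\end{lemma}

\section{Noncriticality and the error bound for the $x$-part}
We recall the notion of \cite{ZZ} in the equivalent form provided by \cite[Corollary 3.8]{MS}.

\begin{definition}[noncritical multipliers]
The multiplier $\bar y$ is \emph{noncritical} if every solution $(\xi,E)$ of
\begin{equation}\label{crit}
H\xi=A^*E,\qquad \xi\in C,\qquad E\in\cT,\qquad \ip{A\xi}E=0
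\end{equation}
has $\xi=0$, and \emph{critical} otherwise.
\end{definition}

System \eqref{crit} describes multipliers that move at the same speed as $x$. A matrix multiplier may move much faster by rotating its range. The following cone records the effect of such motions. For $Y\succeq0$, let $\lambda_+(Y)$ be the smallest positive eigenvalue of $Y$, with $\lambda_+(0)=\infty$.

\begin{definition}[gap cone]
The \emph{gap cone} $\cR\subset\R^n$ consists of all limits
\begin{equation}\label{gap}
v=\lim_{k\to\infty}\frac{A^*(Y_k-\bar W)}{t_k},\quad\text{where}\quad 0<t_k\to0,\quad 0\preceq Y_k\to\bar W,\quad\frac{\lambda_+(Y_k)}{t_k}\to\infty.
\end{equation}
\end{definition}

This cone depends only on the first-order data $A$ and $\bar W$, and it is semialgebraic by the Tarski--Seidenberg theorem. Its definition involves no primal variable and no complementarity condition. The point of the next proof is that the spectral gap in \eqref{gap} restores complementarity for every critical direction.

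\begin{theorem}[characterization of the error bound for the $x$-part]\label{main}
Let $(\bar x,\bar y)$ be any KKT point of \eqref{sdp}. Then \eqref{ex} holds if and only if every solution $(\xi,B)$ of
\begin{equation}\label{test}
H\xi-A^*B\in\cR,\qquad\xi\in C,\qquad 0\preceq B\perp A\xi
\end{equation}
has $\xi=0$.
\end{theorem}
\begin{proof}
Suppose that \eqref{ex} fails. Take solutions satisfying \eqref{bad} with $\theta=1$, and put $t_k=\|x_k\|$. Along a subsequence, $x_k/t_k\to\xi\neq0$, and each ordered eigenvalue of $W_k/t_k$ has a limit in $[0,\infty]$. Split the spectral decomposition of $W_k$ as
\[
W_k=Y_k+t_kB_k,
\]
where $Y_k$ collects the terms for which this limit is infinite. The matrices $B_k\succeq0$ are bounded, so we may assume $B_k\to B\succeq0$. Then $Y_k\to\bar W$ and $\lambda_+(Y_k)/t_k\to\infty$. The matrix $(g(x_k)+b_k)/t_k$ annihilates $W_k$, hence also $B_k$, and it tends to $A\xi$. Thus $B\perp A\xi$. By Lemma \ref{limit}, $\xi\in C$ and $A^*(Y_k-\bar W)/t_k\to H\xi-A^*B$. So $(\xi,B)$ solves \eqref{test}.

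Conversely, let $(\xi,B)$ solve \eqref{test} with $\xi\ne0$. Choose $Y_k,t_k$ as in \eqref{gap} for $v=H\xi-A^*B$, and put $Z=A\xi\succeq0$. Since $Z\perp\bar W$,
\[
\ip Z{Y_k}=\ip\xi{A^*(Y_k-\bar W)}=O(t_k).
\]
Let $\pi_k$ be the orthogonal projector onto the range of $Y_k$. Then $\|Z^{1/2}\pi_k\|^2=\ip Z{\pi_k}\le\ip Z{Y_k}/\lambda_+(Y_k)$. Hence $Z_k=(I-\pi_k)Z(I-\pi_k)\succeq0$ satisfies
\begin{equation}\label{angle}
Z_kY_k=0,\qquad\|Z_k-Z\|\le2\|Z\pi_k\|=O\Big(\sqrt{t_k/\lambda_+(Y_k)}\Big)\to0.
\end{equation}
Since $\rank Z_k\le\rank Z$ and $Z_k\to Z$, the two ranks agree for large $k$. So the orthogonal projector $\pi_k'$ onto $\ker Z_k$ converges to the one onto $\ker Z$. As $ZB=0$, it follows that $B_k=\pi'_kB\pi'_k\to B$. Now set
\[
x_k=t_k\xi,\qquad W_k=Y_k+t_kB_k,\qquad a_k=F(x_k,W_k),\qquad b_k=t_kZ_k-g(x_k).
\]
We have $W_k\succeq0$ and $Z_kW_k=0$, so these points solve \eqref{red}. By \eqref{exp},
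\begin{equation}\label{sizes}
a_k=t_k(H\xi-v-A^*B)+o(t_k)=o(t_k),\qquad b_k=t_k(Z_k-Z)+O(t_k^2)=o(t_k).
\end{equation}
This is \eqref{bad} with $\theta=1$, and so \eqref{ex} fails.
\end{proof}

\begin{corollary}\label{old}
If $\xi\in C$ and $H\xi\in C^+$ imply $\xi=0$, then \eqref{ex} holds.
\end{corollary}
\begin{proof}
By \eqref{dual}, both $\cR$ and $A^*S^m_+$ lie in the convex cone $C^+$.
\end{proof}

This corollary already contains the first assertion of \cite[Theorem 3.3]{ZZ}. The closedness assumption there says that $C^+=A^*\cT$. We read the orthogonality assumption as it is used in the proof of that theorem, namely as orthogonality of the $\beta\beta$ blocks. It then makes the last equation of \eqref{crit} a consequence of the other three conditions, and noncriticality gives the hypothesis of Corollary \ref{old}.

We next compute $\cR$ under the following Slater condition on the critical cone:
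\begin{equation}\label{slater}
(A\xi^0)_{\beta\beta}\succ0\quad\text{for some }\xi^0\in C.
\end{equation}
It holds if $\beta=\emptyset$, and also under the strict Robinson constraint qualification $A\R^n+\cT^+=S^m$. It implies neither uniqueness nor calmness of the multipliers.

\begin{theorem}[an explicit criterion]\label{explicit}
One always has
\begin{equation}\label{formula}
\cR\supset\{A^*(E+U\bar W^\dagger U):\ E,U\in\cT_0,\ A^*U=0\}.
\end{equation}
Under \eqref{slater} the two sets are equal, and \eqref{ex} holds if and only if every solution $(\xi,E,U)$ of
\begin{equation}\label{quad}
\left\{\begin{array}{l}
H\xi=A^*(E+U\bar W^\dagger U),\\[2pt]
\xi\in C,\quad E\in\cT,\quad\ip{A\xi}E=0,\\[2pt]
U\in\cT_0,\quad A^*U=0
\end{array}\right.
\end{equation}
has $\xi=0$.
\end{theorem}
\begin{proof}
Take $E,U$ as in \eqref{formula}. For small $s>0$ put $X=\bar W+sU+s^2(E+U\bar W^\dagger U)$, and let $Y_s$ arise from $X$ by replacing $X_{\beta\beta}$ with $X_{\beta\gamma}X_{\gamma\gamma}^{-1}X_{\gamma\beta}$. Both blocks equal $s^2U_{\beta\gamma}D^{-1}U_{\gamma\beta}+O(s^3)$, so $Y_s=X+O(s^3)$. The matrix $Y_s$ is positive semidefinite of rank $|\gamma|$ and tends to $\bar W$. Hence $\lambda_+(Y_s)$ is bounded away from zero. Taking $t=s^2$ in \eqref{gap} proves \eqref{formula}.

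Now assume \eqref{slater}, and let $v,Y_k,t_k$ be as in \eqref{gap}. From $\ip{A\xi^0}{Y_k}=\ip{\xi^0}{A^*(Y_k-\bar W)}=O(t_k)$ we get $(Y_k)_{\beta\beta}=O(t_k)$. By interlacing, the $|\beta|$ smallest eigenvalues of $Y_k$ are $O(t_k)$. By the gap condition they vanish for large $k$. Since $D_k=(Y_k)_{\gamma\gamma}\to D\succ0$, this gives
\[
(Y_k)_{\beta\beta}=M_kD_k^{-1}M_k^T,\qquad\text{where }M_k=(Y_k)_{\beta\gamma}.
\]
Thus $M_k=O(\sqrt{t_k})$, and we may assume $M_k/\sqrt{t_k}\to M$. The matrices $U_k=Y_k-\bar W-\Diag((Y_k)_{\beta\beta},0)$ belong to $\cT_0$, and
\[
A^*U_k/t_k\to v-A^*\Diag(MD^{-1}M^T,0).
\]
This limit lies in the subspace $A^*\cT_0$. Moreover $A^*U_k=O(t_k)$, so $U_k$ is within $O(t_k)$ of $\cT_0\cap\ker A^*$. The $\beta\gamma$ blocks of the elements of $\cT_0\cap\ker A^*$ form a subspace, and $M_k/\sqrt{t_k}$ is within $O(\sqrt{t_k})$ of it. Hence $M=U_{\beta\gamma}$ for some $U\in\cT_0\cap\ker A^*$. As $U\bar W^\dagger U-\Diag(MD^{-1}M^T,0)\in\cT_0$, equality holds in \eqref{formula}.

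Finally, for $\xi\in C$ we have $\{E\in\cT:E\perp A\xi\}=\cT_0+\{B\succeq0:B\perp A\xi\}$. So \eqref{test} and \eqref{quad} are solvable for the same $\xi$, and Theorem \ref{main} applies.
\end{proof}

For $U=0$, system \eqref{quad} is \eqref{crit}. Under \eqref{slater}, the term $U\bar W^\dagger U$ is therefore exactly what noncriticality misses.

\begin{example}\label{three}
Minimize $f(x)=x_3+x_1x_2+\frac12x_2^2$ over $x\in\R^5$ subject to
\[
G(x)=\begin{bmatrix}x_1&0&0&0\\0&x_2&x_4&x_5\\0&x_4&x_3+x_1^2&0\\0&x_5&0&x_3-x_1^2\end{bmatrix}\succeq0.
\]
The origin is the unique global minimizer, and Robinson's condition holds there. For $0<\mu<1$ take $-\bar y=\bar W=\Diag(0,0,1-\mu,\mu)$. Then
\[
A^*W=(W_{11},W_{22},W_{33}+W_{44},2W_{23},2W_{24}),\qquad
H\xi=((4\mu-2)\xi_1+\xi_2,\ \xi_1+\xi_2,\ 0,0,0).
\]
Here $C=\R^2_+\times\{0\}^3$, condition \eqref{slater} holds, and Theorem \ref{explicit} gives $\cR=\R_+\times\{0\}\times\R^3$. The second component of \eqref{quad} yields $\xi_2(\xi_1+\xi_2)=0$, so $\xi_2=0$. What remains is $(4\mu-2)\xi_1\ge0$. Hence \eqref{ex} holds if and only if $\mu<1/2$, while $\bar y$ is critical only for $\mu=1/2$.

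For every $\mu$, the pair $\xi=e_2$, $E=\Diag(1,1,0,0)$ satisfies the first three conditions of \eqref{crit} but not the last. So the orthogonality assumption of \cite{ZZ} fails. Also,
\[
W_s=\bar W+s(e_1e_3^T+e_3e_1^T)+\frac{s^2}{1-\mu}e_1e_1^T\succeq0
\]
has $r(W_s)=s^2/(1-\mu)$ and $\dist(W_s,\cW)\ge|s|$. Thus calmness and \eqref{ey} fail, and no theorem that concludes the pair \eqref{ex}--\eqref{ey} can be applied.
\end{example}

\section{Sharp H\"older error bounds}
We now ask what is left of \eqref{ex} and \eqref{ey} when \eqref{test} has a solution with $\xi\neq0$.

\begin{definition}[strongly noncritical multipliers]
The multiplier $\bar y$ is \emph{strongly noncritical} if
\begin{equation}\label{strong}
\xi\in C,\qquad H\xi\in C^+,\qquad\ip\xi{H\xi}=0
\end{equation}
implies $\xi=0$.
\end{definition}

In complementarity theory one says that $(C,H)$ is an $R_0$ pair \cite{FP}. The property follows from the second-order sufficient condition (SOSC) at $\bar y$, which reads $\ip\xi{H\xi}>0$ on $C\setminus\{0\}$. By \eqref{dual} it implies noncriticality, and the two notions agree when $A^*\cT$ is closed. They differ for $f=x_1x_2$, $G=\left[\begin{smallmatrix}x_1&x_2\\x_2&0\end{smallmatrix}\right]$ and $\bar y=0$, where $C=\R_+e_1$ and $He_1\in C^+\setminus A^*\cT$.

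The next lemma compares a perturbed multiplier with a second matrix $W_0$. For the nearest exact multiplier this device is familiar; see \cite{HG,MS}. We also need it when $r(W_0)>0$.

\begin{lemma}\label{key}
Let $\bar y$ be strongly noncritical. There are $c_1,\delta>0$ such that
\begin{align}
\|x\|&\le c_1\Big(\|a\|+\|b\|+r(W_0)+\max\{\ip b{W_0-W},0\}^{1/2}\Big),\label{k1}\\
\ip b{W-W_0}&\le c_1\|x\|\big(\|x\|+\|a\|+r(W_0)\big)\label{k2}
\end{align}
whenever $(x,W,a,b)$ solves \eqref{red}, $W_0\succeq0$, and $\|x\|$, $\|W-\bar W\|$, $\|W_0-\bar W\|$ are at most $\delta$.
\end{lemma}
\begin{proof}
Complementarity gives $\ip{g(x)+b}{W-W_0}\le0$. By \eqref{exp}, for some constant $c$,
\begin{equation}\label{mono}
\ip x{A^*(W-W_0)}+\ip b{W-W_0}\le c\|x\|^2\|W-W_0\|.
\end{equation}
Together with $\|A^*(W-W_0)\|\le r(W)+r(W_0)$ and \eqref{res}, this proves \eqref{k2}.

Suppose that \eqref{k1} fails for all $c_1,\delta$. Then there are sequences with $(x_k,W_k,W_{0k})\to(0,\bar W,\bar W)$ and $t_k=\|x_k\|>0$ along which the bracket in \eqref{k1} is $o(t_k)$. We may assume $x_k/t_k\to\xi\ne0$. By Lemma \ref{limit} and $r(W_{0k})=o(t_k)$, we have $\xi\in C$ and $A^*(W_k-W_{0k})/t_k\to H\xi\in C^+$. In particular $\ip\xi{H\xi}\ge0$. Dividing \eqref{mono} by $t_k^2$ gives $\ip\xi{H\xi}\le0$ in the limit. So $\xi$ solves \eqref{strong}, a contradiction.
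\end{proof}

\begin{theorem}[characterization of H\"older error bounds]\label{holder}
For any KKT point $(\bar x,\bar y)$ of \eqref{sdp}, the following are equivalent:
\begin{description}
\item[(i)] $\bar y$ is strongly noncritical;
\item[(ii)] {\rm(P$_\theta$)} holds for $\theta=2^d/(2^{d+1}-1)$;
\item[(iii)] {\rm(P$_\theta$)} holds for some $\theta\in(1/2,1]$.
\end{description}
In this case, if the multiplier system has exponent $\nu$ at $\bar y$, and in particular for $\nu=2^{-d}$, the following estimates hold:
\begin{equation}\label{both}
\|x-\bar x\|\le\kappa\big(\|p_1\|+\|p_2\|^{\frac1{2-\nu}}\big),\qquad
\dist(y,\Lambda(\bar x))\le\kappa\big(\|p_1\|^\nu+\|p_2\|^{\frac\nu{2-\nu}}\big).
\end{equation}
\end{theorem}
\begin{proof}
Assume (i), and let the multiplier system have exponent $\nu$. For a solution of \eqref{red} near the reference one, put $u=\|x\|+\|a\|$. Let $W_0$ be the point of $\cW$ nearest to $W$. Then $\|W_0-\bar W\|\le\|W-\bar W\|$, and $\|W-W_0\|=O(u^\nu)$ by \eqref{res}. So \eqref{k1} gives, for some constant $c$,
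\[
u\le c\big(\|a\|+\|b\|+\|b\|^{1/2}u^{\nu/2}\big).
\]
Hence $u\le2c(\|a\|+\|b\|)$ or $u^{2-\nu}\le4c^2\|b\|$. In both cases $u=O(\|a\|+\|b\|^{1/(2-\nu)})$. Since $\dist(W,\cW)=O(u^\nu)$, Lemma \ref{reduce} yields \eqref{both}. Lemma \ref{sturm} now gives (ii), and (ii) implies (iii).

It remains to show that (iii) fails if some $\xi\ne0$ solves \eqref{strong}. For $t>0$, let $E_t$ minimize
\[
\phi_t(E)=\|A^*E-H\xi+\xi\|^2+t^2\|E\|^2\quad\text{subject to}\quad\bar W+tE\succeq0.
\]
Every feasible $E$ lies in $\cT$, so $\ip\xi{A^*E-H\xi}\ge0$. Therefore
\[
\phi_t(E_t)\ge\|\xi\|^2+\|A^*E_t-H\xi\|^2+t^2\|E_t\|^2.
\]
As $t\downarrow0$, the feasible sets increase to a dense subset of $\cT$. Since $H\xi\in\operatorname{cl}(A^*\cT)$, we get $\limsup_{t\downarrow0}\phi_t(E_t)\le\|\xi\|^2$. Consequently $A^*E_t\to H\xi$ and $tE_t\to0$.

Put $\xi_t=\xi+A^*E_t-H\xi\to\xi$ and $W_t=\bar W+tE_t\to\bar W$. The optimality condition for $E_t$ is
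\[
0\preceq W_t\perp A\xi_t+t^2E_t\succeq0.
\]
Thus $(t\xi_t,W_t)$ solves \eqref{red} with
\[
a_t=t(H\xi_t-A^*E_t)+o(t)=o(t),\qquad b_t=tA\xi_t+t^3E_t-g(t\xi_t)=O(t^2).
\]
This gives \eqref{bad} for every $\theta>1/2$.
\end{proof}

So if the orthogonality and strict complementarity assumptions are dropped from \cite[Theorem 3.3]{ZZ}, both conclusions survive in the form \eqref{both}. For $d=0$, \eqref{both} is \eqref{ex}--\eqref{ey}. The value $1/2$ cannot be admitted in (iii): for $f=0$ and $G(x)=-x^2$, the multiplier $\bar y=0$ is critical, although $|x|\le|p_2|^{1/2}$.

\begin{corollary}\label{tri}
Under \eqref{slater}, exactly one of the following occurs.
\begin{description}
\item[(a)] Every solution of \eqref{quad} has $\xi=0$, and {\rm(P$_1$)} holds.
\item[(b)] System \eqref{quad} has a solution with $\xi\neq0$, $\bar y$ is noncritical, and {\rm(P$_\theta$)} holds exactly for $\theta\le2/3$.
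\item[(c)] The multiplier $\bar y$ is critical, and {\rm(P$_\theta$)} fails for all $\theta>1/2$.
\end{description}
\end{corollary}
\begin{proof}
If $E_k\in\cT$ and $A^*E_k$ converges, then $\ip{A\xi^0}{E_k}$ is bounded, and hence so is $(E_k)_{\beta\beta}$. Since $A^*\cT_0$ is closed, it follows that $A^*\cT$ is closed. So noncriticality and strong noncriticality coincide. The matrix $A\xi^0$ exposes the face $\{W\succeq0:W_{\beta\beta}=0\}$, which has $\bar W$ in its relative interior. Hence $d\le1$.

By Theorems \ref{explicit} and \ref{holder}, it only remains to rule out $\theta>2/3$ when \eqref{quad} has a solution with $\xi\ne0$. Use the matrices $Y_s$ from the proof of \eqref{formula} in the second half of the proof of Theorem \ref{main}. Since $\lambda_+(Y_s)$ is bounded away from zero, \eqref{angle} and \eqref{sizes} give $a_k=o(t_k)$ and $b_k=O(t_k^{3/2})$. This is \eqref{bad} for every $\theta>2/3$.
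\end{proof}

In Example \ref{three}, cases (a), (b) and (c) correspond to $\mu<1/2$, $\mu>1/2$ and $\mu=1/2$.

We turn to the exactness of \eqref{both} for an individual problem, without assuming \eqref{slater}. The tool is the Brouwer degree of a normal map, as in complementarity theory; see \cite[Chapter 2]{FP}. For $\rho>0$ let
\[
h_\rho(z)=H\Pi_C(z)+\rho^{-1}(z-\Pi_C(z)).
\]
If $h_\rho(z)=0$, then $\Pi_C(z)$ solves \eqref{strong}. So at a strongly noncritical multiplier $h_\rho$ vanishes only at $0$, and its degree on the unit ball does not depend on $\rho$.

\begin{definition}
This degree is the \emph{index} of the strongly noncritical multiplier $\bar y$.
\end{definition}

Under SOSC the index is $1$. Indeed, replacing $H$ by $(1-s)H+sI$ preserves SOSC and deforms $h_1$ into the identity.

The system in the next lemma is one step of the method of multipliers. For equality constraints, its solvability near noncritical multipliers is due to Izmailov, Kurennoy and Solodov \cite{IKS}.

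\begin{lemma}\label{step}
Let $\bar y$ be strongly noncritical with nonzero index. There are $c_2,\varepsilon>0$ with the following property. If
\begin{equation}\label{range}
W_0\succeq0,\qquad\|W_0-\bar W\|\le\varepsilon,\qquad0<\rho\le\varepsilon,\qquad r(W_0)\le\varepsilon\sqrt\rho,
\end{equation}
then there is $(x,W)$ which solves \eqref{red} with $a=0$ and $b=\rho(W-W_0)$ and satisfies
\begin{equation}\label{apriori}
\|x\|+\sqrt\rho\,\|W-W_0\|\le c_2\,r(W_0).
\end{equation}
\end{lemma}
\begin{proof}
The solutions in question are the zeros of
\[
\Phi(x,W)=\big(F(x,W),\ W-\Pi_{S^m_+}(W_0-\rho^{-1}g(x))\big).
\]
Let $\Omega=\{(x,W)\in\R^n\times S^m:\|x\|<\delta,\ \|W-\bar W\|<\delta\}$, with $\delta$ from Lemma \ref{key}.

\emph{Step 1: an a priori estimate.} Take $\varepsilon\le\min\{1,\delta\}$ with $c_1^{3/2}\sqrt\varepsilon\le1/2$. For a zero of $\Phi$ in $\operatorname{cl}\Omega$, put $e=\sqrt\rho\,\|W-W_0\|$. Then $\|b\|=\sqrt\rho\,e$ and $\ip b{W-W_0}=e^2$. So Lemma \ref{key} gives
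\[
\|x\|\le c_1(\sqrt\rho\,e+r(W_0)),\qquad e\le\sqrt{c_1}\,(\|x\|+r(W_0)).
\]
Hence $\|x\|\le(1+2c_1)r(W_0)$, and \eqref{apriori} holds with $c_2$ depending only on $c_1$.

Decrease $\varepsilon$ so that $(1+c_2)\varepsilon<\delta$. By \eqref{range} and \eqref{apriori}, $\Phi$ has no zero on the boundary of $\Omega$. Conditions \eqref{range} persist when $W_0$ moves along the segment to $\bar W$. It therefore suffices to show that the degree of $\Phi$ on $\Omega$ is nonzero for $W_0=\bar W$. In that case $(0,\bar W)$ is the only zero, by \eqref{apriori}.

\emph{Step 2: a homotopy in $\R^n$.} Let $J(z)=-A^*\Pi_\cT(-Az)$. For $s\in[0,1]$ put
\[
w_s(z)=sJ(z)+(1-s)(z-\Pi_C(z)),\qquad
\psi_s(z)=H\big(sz+(1-s)\Pi_C(z)\big)+\rho^{-1}w_s(z).
\]
We have $-w_s(z)\in C^+$ and
\[
\ip z{w_s(z)}=s\|\Pi_\cT(-Az)\|^2+(1-s)\|z-\Pi_C(z)\|^2\ge0,
\]
and this quantity vanishes only for $z\in C$.

We claim that, for all small $\rho$, no $\psi_s$ vanishes on the unit sphere. Otherwise there are $\rho_k\to0$, $s_k\to s$ and corresponding unit zeros $z_k\to\xi$. Then $w_{s_k}(z_k)=O(\rho_k)$, so $w_s(\xi)=0$ and $\xi\in C$. It follows that $-w_{s_k}(z_k)/\rho_k\to H\xi$. Hence $H\xi\in C^+$ and $\ip\xi{H\xi}\le0$. So $\xi$ solves \eqref{strong}, a contradiction.

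Decrease $\varepsilon$ accordingly. Since $\psi_0=h_\rho$, the positively homogeneous map $\psi_1=H+\rho^{-1}J$ vanishes only at $0$, and its degree is the index of $\bar y$.

\emph{Step 3: the degree of $\Phi$.} Fix $\rho\le\varepsilon$ and $W_0=\bar W$. For $s\in[0,1]$ let
\[
\Psi_s(x,E)=\big(Hx-sA^*E+(1-s^2)\rho^{-1}J(x),\ E-s\rho^{-1}\Pi_\cT(-Ax)\big).
\]
At a zero of $\Psi_s$, eliminating $E$ gives $\psi_1(x)=0$, so $(x,E)=(0,0)$. Thus $\Psi_1$ has the same degree as $\Psi_0(x,E)=(\psi_1(x),E)$, namely the index.

The standard expansion $\Pi_{S^m_+}(\bar W+X)=\bar W+\Pi_\cT(X)+o(\|X\|)$ and \eqref{exp} give
\[
\Phi(x,\bar W+E)=\Psi_1(x,E)+o(\|(x,E)\|).
\]
By homogeneity, $\|\Psi_1(x,E)\|$ is at least a positive multiple of $\|(x,E)\|$. So the two maps have the same degree on small balls. By excision, the degree of $\Phi$ on $\Omega$ is the index, which is nonzero.
\end{proof}

\begin{theorem}[exact exponents]\label{exact}
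Let $\bar y$ be strongly noncritical with nonzero index, as is the case under SOSC. For each $\nu\in(0,1]$ the following are equivalent:
\begin{description}
\item[(i)] the multiplier system has exponent $\nu$ at $\bar y$;
\item[(ii)] $\|x-\bar x\|\le\kappa\|p_2\|^{1/(2-\nu)}$ holds for the solutions of \eqref{kkt} with $p_1=0$;
\item[(iii)] $\dist(y,\Lambda(\bar x))\le\kappa\|p_2\|^{\nu/(2-\nu)}$ holds for the solutions of \eqref{kkt} with $p_1=0$;
\item[(iv)] both estimates \eqref{both} hold.
\end{description}
In particular, each of \eqref{ex} and \eqref{ey} implies the other.
\end{theorem}
\begin{proof}
By Theorem \ref{holder}, (i) implies (iv), and (iv) contains (ii) and (iii).

For the converses, fix $\sigma>0$ with $\sigma^2\le\varepsilon$. Let $W_0\succeq0$ with $r_0=r(W_0)>0$, and put $\rho=\sigma^2r_0^{2-2\nu}$. Then $r_0/\sqrt\rho=r_0^\nu/\sigma$. So \eqref{range} holds when $W_0$ lies in a sufficiently small ball around $\bar W$, whose radius depends on $\sigma$. Lemma \ref{step} gives a solution $(x,W,0,b)$ of \eqref{red} with
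\begin{equation}\label{move}
\|x\|\le c_2r_0,\qquad\|W-W_0\|\le c_2\sigma^{-1}r_0^\nu,\qquad\|b\|\le c_2\sigma r_0^{2-\nu}.
\end{equation}
These solutions tend to $(0,\bar W,0,0)$ as $W_0\to\bar W$. After shrinking the ball, we may therefore apply (ii) or (iii) to them through Lemma \ref{reduce}(b).

If (iii) holds, then
\[
\dist(W_0,\cW)\le\|W-W_0\|+\kappa\|b\|^{\nu/(2-\nu)}\le\big(c_2\sigma^{-1}+\kappa(c_2\sigma)^{\nu/(2-\nu)}\big)r_0^\nu,
\]
which is (i).

If (ii) holds, choose $\sigma$ at the outset so small that $c_0\kappa(c_2\sigma)^{1/(2-\nu)}\le1/2$. By \eqref{res} and \eqref{move},
\[
r(W)\le c_0\|x\|\le c_0\kappa\|b\|^{1/(2-\nu)}\le r_0/2.
\]
We iterate the step $W_0\mapsto W$, as in the Lyusternik--Graves argument. Let $\varepsilon'$ be the radius of the ball on which it is available, and put $c_3=c_2\sigma^{-1}/(1-2^{-\nu})$. Start from any $W_0\succeq0$ with $\|W_0-\bar W\|+c_3r_0^\nu<\varepsilon'$. By induction, the iterates $W_j\succeq0$ stay in the ball and satisfy
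\[
r(W_j)\le2^{-j}r_0,\qquad\|W_{j+1}-W_j\|\le c_2\sigma^{-1}2^{-j\nu}r_0^\nu,
\]
where we set $W_{j+1}=W_j$ if $r(W_j)=0$. They converge to a point of $\cW$ within distance $c_3r_0^\nu$ of $W_0$. This proves (i). The last assertion is the case $\nu=1$.
\end{proof}

The assumption on the index cannot be omitted. In Example \ref{three} with $\mu<1/2$, the multiplier is strongly noncritical and \eqref{ex} holds, but \eqref{ey} fails.

\begin{example}[sharpness for every $d\ge1$]
We use Sturm's system \cite{St}. Index vectors and matrices by $0,\dots,d$, and define $A:\R^{d+1}\to S^{d+1}$ through
\[
A^*W=(W_{00},\ W_{11}-W_{02},\ \dots,\ W_{d-1,d-1}-W_{0d},\ W_{dd}).
\]
Minimize $x_0+\frac12\|x\|^2$ subject to $Ax\succeq0$. At $\bar x=0$, the multiplier equations force rows $d,d-1,\dots,1$ of $W\succeq0$ to vanish in turn. So $\cW=\{e_0e_0^T\}$, and the singularity degree is at most $d$.

For $w=(1,s,s^2,s^4,\dots,s^{2^{d-1}})^T$ with $s>0$, we have $r(ww^T)=s^{2^d}$ and $\dist(ww^T,\cW)\ge s$. With Lemma \ref{sturm}, this shows that the best exponent is $\nu=2^{-d}$ and that the singularity degree is $d$. Since $H=I$, Theorem \ref{exact} applies. Both $1/(2-\nu)$ and $\nu/(2-\nu)$ increase strictly with $\nu$, so the best exponents of $\|p_2\|$ are
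\[
\frac{2^d}{2^{d+1}-1}\ \text{ for }x\qquad\text{and}\qquad\frac1{2^{d+1}-1}\ \text{ for the multiplier.}
\]
For $d=1$ this is, up to scaling, \cite[Example 4.54]{BS}.
\end{example}

\section{Conclusion}
The Lipschitzian error bound for the $x$-part of an SDP is equivalent to the absence of nonzero directions in a criticality system enlarged by the gap cone. A H\"older bound with exponent above $1/2$ is equivalent to strong noncriticality. Both equivalences hold at every KKT point. At multipliers of nonzero index, the exponent $\nu$ of the multiplier system corresponds exactly to the primal exponent $1/(2-\nu)$ and the dual exponent $\nu/(2-\nu)$. Two questions are left open when \eqref{slater} fails: a closed formula for the gap cone, and the best H\"older exponent at multipliers of index zero that violate \eqref{ex}.

\end{document}
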